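\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newcommand\X{\mathcal{X}}
\newcommand\F{\mathcal{F}}
\newcommand\A{\mathcal{A}}
\newcommand\E{\mathbb{E}}
\newcommand\fhat{\widehat f}
\newcommand\fat{\mathrm{fat}}
\newcommand\sfat{\mathrm{sfat}}
\newcommand\tfat{\mathrm{tfat}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{On Regression under General Stochastic Processes:\\ A Square Root Law for Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax rates for nonparametric regression are well understood when the inputs are independent of the noise. Much less is known when later inputs depend on earlier responses, especially for classes that are not online learnable. For Gaussian noise of known variance and any number $B$ of adaptive stages, we determine the in-sample minimax rate, up to one logarithm, of every bounded convex class on an interval that is closed under monotone changes of variable. Adaptivity multiplies the sample complexity by $\sqrt B$, up to a saturation point, whereas least squares pays a factor $B$. For monotone and bounded variation functions the mean squared error is $\min\{(\sqrt B/n)^{2/3},n^{-2/5}\}$. These classes are therefore learnable under arbitrary feedback, although least squares is inconsistent. One polynomial time rule attains all these rates. For symmetric convex classes with an intercept, on any domain, we characterize polynomial rates by a dimension lying between the fat shattering dimension and its sequential version.
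\end{abstract}

\section{Introduction}

Nonparametric regression has a mature theory when the inputs are chosen without regard to the noise. Roughly $\fat_\gamma/\gamma^2$ observations are needed for accuracy $\gamma$, where $\fat_\gamma$ is the fat shattering dimension of the class. Online learning supplies a second theory, which allows any dependence but requires a larger, sequential dimension to be finite. Many data sets fall between the two. In a sequential experiment, each input is chosen in view of earlier responses, but the function only has to be estimated at the end.

\citet{DT} proposed to judge such an estimate by its conditional risk along the realized path. They proved that learnability in this sense is equivalent to online learnability, and that empirical risk minimization (ERM) succeeds whenever any rule does. They also asked about rates. Their theorem leaves no guarantee for classes as basic as the monotone or bounded variation functions, which are not online learnable.

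We study their criterion in the standard regression model. The risk is conditioned on the observed inputs, the class fits the conditional means, and the noise is Gaussian with known variance. The inputs may depend on the past in any way. Here neither the equivalence with online learning nor the special role of ERM survives. Our main result (Theorem~\ref{thm:main} in Section~\ref{sec:general}) covers every convex shape constraint on an interval. If the data are collected in $B$ adaptive stages, the sample size needed for root mean squared error $\gamma$ is, ignoring logarithms,
\[
n\approx \frac{\fat_\gamma}{\gamma^2}\cdot\min\Big\{\sqrt B,\ \frac1{\gamma^2}\Big\}.
\]
At $B=1$ this is the classical answer. Under unrestricted feedback, $\gamma^2$ is replaced by $\gamma^4$, so the familiar $n^{-2/3}$ rate of isotonic regression becomes $n^{-2/5}$. Least squares pays $B$ in place of $\sqrt B$, and in an additive model with two inputs so does every rule (Theorem~\ref{thm:linear}). In Section~\ref{sec:classes} we turn to arbitrary input spaces and characterize the symmetric convex classes with an intercept that admit a polynomial rate (Theorem~\ref{thm:char}).

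The square root has a simple source. A design with feedback can sort the noise by sign and so imitate a jump. It cannot imitate the increase in variance that a real jump causes. On a line, the sample can be split into a few predictably selected groups, each involving only one jump, and a chi-squared statistic can be used in each group.

\subsection{Related Work}

Regression with feedback goes back at least to \citet{LW}, who studied least squares in linear models. \citet{Lat} gives a lower bound for linear and kernel regression with adaptive inputs. For general classes, in-sample guarantees under adaptive sampling are a basic tool in interactive decision making \citep{RV,FHQR}. The usual bounds rest on cardinality, supremum norm entropy or sequential complexities \citep{RS,RST}, and all are vacuous for monotone functions. Online isotonic regression \citep{KKM} assumes that the inputs are known in advance, and \citet{VSGR} assume access to a simulator of the input process. We know of no published consistent estimator of a monotone function under unrestricted feedback. The idea of letting the best function depend on the path is due to \citet{SD}.

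Our proofs borrow several ideas. Choosing the simplest fit that passes many local tests follows \citet{DK} and \citet{FMS}. The principle that two forecasts must agree if both pass tests on enough predictably selected subsequences is from \citet{Daw}. Fourth root rates arising from variance comparisons are familiar from confidence balls \citep{Li} and mixtures \citep{Chen}. Our main lower bound uses the bisection scheme of \citet{Hor}; see also \citet{SF}. Lemma~\ref{lem:cover} adapts the list version, due to \citet{MSTY}, of constructions of \citet{Lit} and \citet{BPS}. The last lower bound uses a coherent pair of opinions in the sense of \citet{DDM}.

\section{Preliminaries}

Let $\F\subseteq[-1,1]^\X$, let $n\ge2$, and write $[n]=\{1,\ldots,n\}$. Given inputs $X_{1:n}$, we identify a function $f$ with the vector $(f(X_t))_{t\le n}$. For $I\subseteq[n]$ put $\|u\|_I^2=\sum_{t\in I}u_t^2$, omitting the subscript when $I=[n]$. The letters $c,C$ denote positive absolute constants that may change between uses, and $\sgn(0)=1$. For general $\X$ we make the usual measurability assumptions, which hold if $\X$ is countable.

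The fat shattering dimension $\fat_\gamma(\F)$ is the largest $d$ for which there are inputs $x_{1:d}$ and numbers $s_{1:d}$ such that, for every $\epsilon\in\{\pm1\}^d$, some $f\in\F$ has $\epsilon_t(f(x_t)-s_t)\ge\gamma$ for all $t$. Its sequential version $\sfat_\gamma(\F)$ allows $x_t$ and $s_t$ to depend on $\epsilon_{1:t-1}$.

\begin{definition}
A class $\F\subseteq[-1,1]^{[0,1]}$ is a \emph{shape class} if it is convex and $f\circ\phi\in\F$ for every $f\in\F$ and every nondecreasing $\phi:[0,1]\to[0,1]$.
\end{definition}

Examples are the nondecreasing functions and the functions with $p$-variation at most one, for $p\ge1$. We use two properties of these classes.

\begin{lemma}\label{lem:shape}
Let $\F$ be a shape class.
\begin{enumerate}
\item[(a)] If $\fat_\gamma(\F)<k$, then on any finite set each $f\in\F$ is uniformly within $\gamma$ of a $[-1,1]$-valued step function with at most $k$ pieces.
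\item[(b)] Suppose $\fat_\gamma(\F)\ge2q$ and put $U_j=[(j-1)/q,j/q)$. There are numbers $u_0,\ldots,u_q$ and signs $\epsilon_1,\ldots,\epsilon_q$ such that, for all $a_j\in[0,\gamma]$ and $\theta_j\in U_j$, the class contains the function equal to $u_j+a_j\epsilon_j\sgn(x-\theta_j)$ on each $U_j$ and to $u_0$ at $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Cut the finite set, from left to right, into maximal runs on which $f$ oscillates by less than $2\gamma$. If there are $d+1$ runs, maximality gives $x_1<y_1\le x_2<y_2\le\cdots\le x_d<y_d$ with $|f(x_j)-f(y_j)|\ge2\gamma$. Fix $w_1<\cdots<w_d$ in $[0,1]$. Any map sending each $w_j$ to $x_j$ or $y_j$ extends to a nondecreasing $\phi$. Hence $d\le\fat_\gamma(\F)<k$. Use the midrange of $f$ on each run.

(b) Take shattered points $z_1<\cdots<z_{2q}$. By choosing signs according to the order of the witnesses, we find $f\in\F$ with $|f(z_{2j})-f(z_{2j-1})|\ge2\gamma$ for all $j$. Compose $f$ with nondecreasing maps that send $U_j$ into $\{z_{2j-1},z_{2j}\}$ and fix $1$. Independently on each $U_j$, this produces either of the two constants or the step between them at $\theta_j$. The convex hull of a product is the product of the convex hulls. The claim follows with $u_j$ the midpoint of the two constants and $u_0=f(1)$.
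\end{proof}

\section{Rates in the Classical and Online Settings}

Under iid sampling, a class is learnable exactly when $\fat_\gamma$ is finite at every scale \citep{ABCH}. Monotone and bounded variation functions have $\fat_\gamma\asymp1/\gamma$. With a fixed design, their minimax mean squared error has order $n^{-2/3}$ and is attained by least squares methods \citep{MG,Zhang,CGS}.

In the online setting the same role is played by $\sfat_\gamma$ \citep{RST}. A shape class with a nonconstant member contains a step of fixed height at every location. By bisection, its sequential dimension is infinite at all small scales. No such class is online learnable, and so none is process learnable in the sense of \citet{DT}.

\section{Rates under General Stochastic Processes}\label{sec:general}

Split $[n]$ into at most $B$ consecutive \emph{stages} $T_1,T_2,\ldots$, fixed in advance and known to the learner. A \emph{process} consists of a filtration $(\A_b)$ and observations $(X_t,Y_t)$ with
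\[
Y_t=m_t+\xi_t .
\]
The inputs and means $(X_t,m_t)_{t\in T_b}$ are $\A_{b-1}$-measurable. The noise $(\xi_t)_{t\in T_b}$ is an $\A_b$-measurable standard normal vector independent of $\A_{b-1}$. The process \emph{follows} $\F$ if, almost surely, some $f\in\F$ satisfies $\max_t|f(X_t)-m_t|\le1/n$. This $f$ may depend on the path.

\begin{definition}
The risk of a learning rule $\fhat$ is $\E\|\fhat-m\|^2/n$. The value $V_{n,B}(\F)$ is the minimax risk over processes that follow $\F$, for the worst division into at most $B$ stages.
\end{definition}

The case $B=1$ is fixed design regression, and $B=n$ allows arbitrary feedback. If $P_t$ is the law of $(X_t,Y_t)$ given the past and the current input, its expected squared loss at $f$ is $1+(f(X_t)-m_t)^2$. Our risk is thus, up to $n^{-2}$, the regret of \citet{DT} for these conditional laws. We do not require $\fhat\in\F$. Passing to a nearly closest member of $\F$ costs a constant factor and $O(n^{-2})$.

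An important special case is a \emph{known design}. There $m_t=f^\star(X_t)$ for a fixed target $f^\star\in\F$, and each stage's inputs are generated from earlier observations by a rule known to the learner. The lower bounds in this section hold already in that case. For $k\in[n]$ put
\[
\rho_k=\min\Big\{\frac{k\sqrt B}{n},\ \sqrt{\frac kn}\Big\}.
\]

\begin{theorem}\label{thm:lower}
Let $\F$ be a shape class with $\fat_{\sqrt{\rho_k}}(\F)\ge k$, where $2\le k\le n$. There is a deterministic known design with at most $B$ stages under which every rule has risk at least $\rho_k/96$ for some target in $\F$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We now construct a rule that matches this bound.

\subsection{The Learning Rule}

A \emph{window} is a set of times of the form
\[
I=\{t:\ \max(i,j)<t\le s,\ \ X_i\le X_t<X_j\},\qquad i,j,s\in\{0,\ldots,n\},
\]
where $i=0$ or $j=0$ means that the corresponding constraint on $X_t$ is dropped. For fixed $i,j,s$, membership of $t$ is determined by $X_{1:t}$. Call two disjoint intervals \emph{linked} if both receive an input before any input falls between them.

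\begin{lemma}\label{lem:partition}
Partition the observed inputs into $q$ intervals. After at most $q$ times are removed, $[n]$ is a disjoint union of at most $2q$ windows, each having its inputs in one of the intervals or in two linked intervals.
\end{lemma}
\begin{proof}
Call the first visit to each interval an anchor, and remove the anchors. To any other time $t$ assign the pair $(i,j)$, where $i$ is the earlier anchor with the largest $X_i\le X_t$ and $j$ is the earlier anchor with the smallest $X_j>X_t$. Use $0$ if there is no such anchor.

The interval containing $X_t$ already has an anchor, so it contains $X_i$ or $X_j$. When both anchors exist, their intervals are linked, since no anchor before $t$ lies between them. The times assigned to an occurring pair $(i,j)$ form a window. It ends just before the next anchor that falls in $[X_i,X_j)$, or at $n$ if there is none. Each new anchor creates two pairs of neighbors, so at most $2q$ pairs occur.
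\end{proof}

Given a window $I$, sort each $I\cap T_b$ by input, breaking ties by time. Cut it after its first $1,2,4,\ldots$ elements and before its last $1,2,4,\ldots$ elements. Let $\Pi_I$ be the orthogonal projection on $\mathbb R^I$ that averages over the resulting \emph{segments}. Its rank $\nu_I$ satisfies
\begin{equation}\label{eq:rank}
\nu_I\le\min\{|I|,\ B(2\log_2n+3)\}.
\end{equation}
Whole segments cover at least half of any initial or final run of a sorted stage. Therefore
\begin{equation}\label{eq:energy}
\|\Pi_Ih\|_I^2\ge\tfrac12\|h\|_I^2\quad\text{if $h$ has at most two pieces on the inputs of $I$.}
\end{equation}
Let $\Gamma=\{j/n:j\in\mathbb Z,\ |j|\le n\}$ and $L=14\log n$. For $v\in\Gamma$ define
\[
Q_I(v)=\|\Pi_I(Y-v)\|_I^2-\nu_I,\qquad \beta_I=3\sqrt{\nu_IL}+8L .
\]

A \emph{$k$-step function} $h$ is a partition of the observed inputs into at most $k$ intervals, called pieces, each with a value in $\Gamma$. It \emph{passes at tolerance $\gamma$} if both of the following hold for every window $I$ whose inputs lie in one piece or in two linked pieces.
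\begin{enumerate}
\item[(T1)] If $h$ takes two values on $I$ that differ by more than $3\gamma$, then each of its two level sets $J\subset I$ satisfies
$\big|\sum_{t\in J}(Y_t-h(X_t))\big|\le\gamma|J|+\sqrt{2L|J|}$.
\item[(T2)] For all $v\in\Gamma$, with $e_I=3\gamma^2|I|+\beta_I$,
\[
\tfrac18\|h-v\|_I^2-e_I\le Q_I(v)\le3\|h-v\|_I^2+e_I .
\]
\end{enumerate}
The first inequality in (T2) rejects a jump when the responses do not vary enough to support it. Passing at one tolerance implies passing at any larger one.

Put $\gamma_k=3\sqrt{\rho_k}$. The rule $\fhat$ finds the least $k\in[n]$ for which some $k$-step function passes at tolerance $\gamma_k$, and outputs such a function. If there is none, it outputs zero. The rule uses no knowledge of $\F$ or of how the inputs were chosen. It can be computed in polynomial time (Appendix~\ref{app:dp}).

\begin{theorem}\label{thm:upper}
For every process with inputs in $[0,1]$, the following holds with probability at least $1-1/n$. For every $k\in[n]$ such that some $k$-step function $h$ has $\max_t|h(X_t)-m_t|\le\gamma_k$,
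\[
\frac1n\|\fhat-m\|^2\le C\rho_k\log n .
\]
\end{theorem}
\begin{proof}
\emph{Concentration.} Fix the indices of a window $I$, and fix $v\in\Gamma$. For each segment $G$ let
\[
\mu_G=|G|^{-1/2}\sum_{t\in G}(m_t-v),\qquad \zeta_G=|G|^{-1/2}\sum_{t\in G}\xi_t .
\]
With $S=\sum_G\mu_G^2=\|\Pi_I(m-v)\|_I^2$, we have $Q_I(v)=S+2\sum_G\mu_G\zeta_G+\sum_G(\zeta_G^2-1)$. Let $J$ be either $\{t\in I:m_t\le v\}$ or $\{t\in I:m_t>v\}$.

Given $\A_{b-1}$, the set $J\cap T_b$, the segments of stage $b$ and their $\mu_G$ are fixed, and their $\zeta_G$ are independent standard normals. Conditioning stage by stage shows that $\E e^{Z}\le1$ when $Z$ is any of
\[
\lambda\sum_G\mu_G\zeta_G-\frac{\lambda^2S}2,\qquad
\lambda\sum_G(\zeta_G^2-1)-2\lambda^2\nu_I\quad(|\lambda|\le\tfrac14),\qquad
\lambda\sum_{t\in J}\xi_t-\frac{\lambda^2|J|}2 .
\]
Each exceeds $L$ with probability at most $e^{-L}$. Use $\lambda=\pm1/2$ in the first, $\lambda=\pm\min\{1/4,\sqrt{L/l}\}$ in the second and $\lambda=\pm\sqrt{2L/l}$ in the third, for all $l\in[n]$. Over all windows and all $v$ there are at most $8n(n+1)^3(2n+1)\le n^{13}$ events. Outside a set of probability $1/n$ we may therefore take $l=\nu_I$ and $l=|J|$ to obtain, simultaneously,
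\begin{equation}\label{eq:good}
|Q_I(v)-S|\le\tfrac12S+\beta_I,\qquad \Big|\sum_{t\in J}\xi_t\Big|\le\sqrt{2L|J|}.
\end{equation}
The rest of the proof is deterministic. Let $k$ and $h$ be as in the statement, and write $\gamma=\gamma_k\ge1/n$.

\emph{The function $h$ passes.} Suppose $h$ takes the values $u$ and $w>u+3\gamma$ on a tested window. Choose $v\in\Gamma\cap[u+\gamma,u+2\gamma]$. The level sets of $h$ in $I$ are then $\{m_t\le v\}$ and $\{m_t>v\}$, so \eqref{eq:good} gives (T1). By \eqref{eq:energy}, for every $v\in\Gamma$,
\[
\tfrac14\|h-v\|_I^2-\gamma^2|I|\le S\le2\|h-v\|_I^2+2\gamma^2|I| .
\]
Together with \eqref{eq:good}, this gives (T2). Since $\gamma_k$ increases with $k$, the output $\fhat$ is also a $k$-step function that passes at tolerance $\gamma$.

\emph{Two passing functions are close.} Apply Lemma~\ref{lem:partition} to the common refinement of the pieces of $h$ and $\fhat$. It gives at most $4k$ windows and at most $2k$ removed times. Each of these windows $I$ is tested for both functions, because the pieces containing two linked intervals of the refinement are equal or linked.

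If both functions jump by more than $3\gamma$ on $I$, they have the same two level sets there. On each level set $J$, (T1) gives $|h-\fhat|\le2\gamma+2\sqrt{2L/|J|}$. Hence $\|h-\fhat\|_I^2\le8\gamma^2|I|+32L$.

Otherwise one of the functions, call it $g$, stays within $3\gamma$ of some $v\in\Gamma$ on $I$. Call the other $g'$. Applying (T2) to both gives
\[
\tfrac18\|g'-v\|_I^2\le Q_I(v)+e_I\le27\gamma^2|I|+2e_I .
\]
In either case $\|h-\fhat\|_I^2\le C(\gamma^2|I|+\beta_I)$.

By \eqref{eq:rank} and the Cauchy--Schwarz inequality,
\[
\sum_I\sqrt{\nu_I}\le\min\big\{Ck\sqrt{B\log n},\ 2\sqrt{kn}\big\}\le Cn\rho_k\sqrt{\log n}.
\]
The removed times contribute at most $8k$, and $k\le n\rho_k$. Summing gives $\|h-\fhat\|^2\le Cn\rho_k\log n$. Finally, $\|h-m\|^2\le9n\rho_k$.
\end{proof}

\subsection{The Minimax Rate}

The two bounds combine to give the main result.

\begin{theorem}\label{thm:main}
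Let $\F$ be a shape class and $1\le B\le n$. Let $k_*$ be the largest $k\in[n]$ with $\fat_{\sqrt{\rho_k}}(\F)\ge k$, and suppose $k_*\ge2$. Then
\[
\frac{\rho_{k_*}}{96}\le V_{n,B}(\F)\le C\rho_{k_*}\log n .
\]
The rule $\fhat$ attains the upper bound for all shape classes at once. The lower bound holds for a known design and fixed targets.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. If $k_*=n$, then $\rho_{k_*}=1$ and the upper bound is trivial. Otherwise apply Lemma~\ref{lem:shape}(a) with $k=k_*+1$ and scale $\sqrt{\rho_k}$, and round the values to $\Gamma$. This gives a $k$-step function within $\sqrt{\rho_k}+2/n\le\gamma_k$ of $m$. Now use Theorem~\ref{thm:upper} and $\rho_k\le2\rho_{k_*}$. The exceptional event adds at most $9/n\le9\rho_{k_*}$ to the risk.
\end{proof}

The condition $k_*\ge2$ holds for large $n$ unless all members of $\F$ are constant. Indeed $\rho_2\le\sqrt{2/n}$, and convex combinations of steps shatter two points at some positive scale.

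The next result shows that the square root depends both on the rule and on the geometry of the line. Put $\bar\rho_k=\min\{kB/n,1\}$. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:linear}
Let $\F$ be a shape class with $\fat_{\sqrt{\bar\rho_k}}(\F)\ge k$, where $4\le k\le n$.
\begin{enumerate}
\item[(a)] For some known design with at most $B$ stages and some target, least squares over $\F$ has risk at least $\bar\rho_k/96$.
\item[(b)] Suppose $\F=-\F$, and let $\F^{(2)}=\{(x,x')\mapsto(f(x)+g(x'))/2:f,g\in\F\}$. For some randomized known design with at most $B$ stages, every rule has risk at least $c\bar\rho_k$ for some target in $\F^{(2)}$.
\end{enumerate}
\end{theorem}

\subsection{Examples}

\textbf{Monotone and Bounded Variation Functions.} Here $\fat_\gamma\asymp1/\gamma$. Up to a logarithm, the minimax risk is
\[
\min\big\{(\sqrt B/n)^{2/3},\ n^{-2/5}\big\}.
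\]
Stages beyond $n^{4/5}$ do no further harm. Least squares has worst case risk at least of order $(B/n)^{2/3}$. To see this, take $k\asymp(n/B)^{1/3}$ in Theorem~\ref{thm:linear}, using only $\lfloor cn\rfloor$ stages if $B$ is larger. In particular, least squares is inconsistent under unrestricted feedback.

\medskip\noindent
\textbf{Bounded $p$-Variation.} Suppose $\sum_i|f(x_{i+1})-f(x_i)|^p\le1$ along every increasing sequence. Then $\fat_\gamma\asymp\gamma^{-p}$, and the rate is $\min\{(\sqrt B/n)^{2/(2+p)},n^{-2/(4+p)}\}$ up to a logarithm.

\medskip\noindent
\textbf{Additive Models.} Sums of two bounded variation functions of different inputs are learnable at a polynomial rate with a fixed design. By Theorem~\ref{thm:linear}(b), they are not learnable under unrestricted feedback, even if the design is known.

\medskip\noindent
\textbf{Binary Responses.} Some knowledge of the noise is necessary. Let $Y_t\in\{\pm1\}$ have conditional mean $f^\star(X_t)$, so that $Y_t^2$ carries no information. Compare $f^\star=0$ with $f^\star=\frac12\sgn(x-\theta)$ for uniform $\theta$. Always sample at the posterior median of $\theta$, computed under the second hypothesis. Under both hypotheses the responses are independent fair signs. Every rule therefore has risk at least $1/16$ for some monotone target.

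\section{General Function Classes}\label{sec:classes}

We now allow any input space and unrestricted feedback. Throughout this section $\F\subseteq[-1,1]^\X$ is convex, symmetric and contains the constant $1$. Thus
\begin{equation}\label{eq:affine}
\alpha_0+\alpha_1f+\alpha_2g\in\F\quad\text{whenever } f,g\in\F \text{ and } |\alpha_0|+|\alpha_1|+|\alpha_2|\le1 .
\end{equation}
Online learning is obstructed by binary trees. The obstruction here is a ternary tree on which a \emph{pair} of functions ranges over the vertices of a triangle.

\begin{definition}
Let $e_0=(0,0)$, $e_1=(1,0)$ and $e_2=(0,1)$. \emph{Box $i$} is the set of points within $\gamma/10$ of $\gamma e_i$ in the maximum norm. The \emph{ternary fat shattering dimension} $\tfat_\gamma(\F)$ is the largest depth $d$ of an $\X$-valued ternary tree $\mathbf x$ such that, for every path $\pi\in\{0,1,2\}^d$, some pair $(f,g)\in\F^2$ maps $\mathbf x_t(\pi_{1:t-1})$ into box $\pi_t$ for all $t$.
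\end{definition}

By scaling, $\tfat_\gamma$ is nonincreasing in $\gamma$. Also
\[
\fat_\gamma(\F)\le\tfat_\gamma(\F)\le\sfat_{2\gamma/5}(\F).
\]
The first inequality holds because a symmetric convex class realizes every vector with entries in $[-\gamma,\gamma]$ on a $\gamma$-shattered set. For the second, keep only branches $0$ and $1$.

We need a covering lemma. Partition $[-1,1]^2$ into $M$ equal squares, called \emph{cells}. Let $T$ be a set of three cells and let $V\subseteq\F^2$ be nonempty. Define $d_T(V)$ as in the last definition, with the cells of $T$ in place of the boxes and with pairs taken from $V$. An \emph{expert} announces at each time $t$ a set of cells that depends only on $x_{1:t}$.

\begin{lemma}\label{lem:cover}
Let $\mathcal T$ be a family of triples of cells with $d_T(\F^2)\le d$ for all $T\in\mathcal T$. For each horizon $n$ there is a family of at most $(nM+1)^{M^3d}$ experts with two properties. No announced set contains a member of $\mathcal T$. For all $x_{1:n}$ and $f,g\in\F$, some expert's set includes the cell of $(f(x_t),g(x_t))$ at every time $t$.
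\end{lemma}
\begin{proof}
Put $\Phi(V)=\sum_{T\in\mathcal T}d_T(V)\le M^3d$. Let $V_{x,R}$ consist of the pairs in $V$ that map $x$ into the cell $R$. An expert is specified by a script of at most $M^3d$ times, each with a cell. It starts with $V=\F^2$. At a scripted time it announces only the scripted cell $R$, and replaces $V$ by $V_{x_t,R}$ if that set is nonempty. At other times it announces all $R$ with $V_{x_t,R}\ne\emptyset$ and $\Phi(V_{x_t,R})=\Phi(V)$.

If such a set contained $T\in\mathcal T$, then $d_T(V_{x_t,R})=d_T(V)$ for all $R\in T$. Joining the three trees at the root $x_t$ would give depth $d_T(V)+1$, which is impossible.

Given $x_{1:n}$ and $(f,g)$, script the true cell whenever it would otherwise be omitted. The pair $(f,g)$ stays in $V$, and each scripted time lowers $\Phi$ by at least one. So at most $M^3d$ times are scripted.
\end{proof}

As before, we state a lower bound, proved in Appendix~\ref{app:lower}, and then give a rule.

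\begin{theorem}\label{thm:tlower}
If $n\ge C$, $n^{-1/2}\le\gamma\le1$ and $\tfat_\gamma(\F)\ge n^8$, then $V_{n,n}(\F)\ge c\gamma^2e^{-\sqrt{\log n}}$.
\end{theorem}

\begin{theorem}\label{thm:tupper}
For $1/n\le\delta\le1$ and $d=1+\tfat_\delta(\F)$,
\[
V_{n,n}(\F)\le C\Big(\delta+\delta^{-7}\sqrt{d\log n/n}\Big).
\]
\end{theorem}
\begin{proof}
Assume $d<\infty$. Use $M\le9/\delta^2$ cells of side at most $\delta$. Let $\mathcal T$ consist of the triples whose centers form a triangle with all altitudes at least $20\delta$. Two barycentric coordinates $\lambda_1,\lambda_2$ of such a triangle have gradients of length at most $1/(20\delta)$, and each vanishes somewhere in $[-1,1]^2$. By \eqref{eq:affine}, $\delta\lambda_i(f,g)\in\F$. On each cell, $\lambda_i$ is within $1/10$ of its value at the center. Hence $d_T(\F^2)\le\tfat_\delta(\F)$, and Lemma~\ref{lem:cover} applies.

To each nonempty announced set attach the line through two of its centers at maximal distance, or a horizontal line through its only center. The shortest altitude of a triangle is the one on its longest side. So every point in an announced cell is within $21\delta$ of the line. At most $M^2$ lines occur.

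Each expert and line select the set $I$ of times at which that expert's set has that line. Selection of $t$ depends only on $X_{1:t}$. If there are $N$ such selection rules, then $\ell=\log(Nn)\le C\delta^{-6}d\log n$. We may assume $\ell\le n$, since otherwise the bound is trivial.

Let $\beta=C\sqrt{n\ell}$. Say that $f\in\F$ passes if, for every selected set $I$, the sums
\[
\sum_{t\in I}(Y_t-f(X_t)),\qquad\sum_{t\in I}f(X_t)(Y_t-f(X_t)),\qquad\sum_{t\in I}\big((Y_t-f(X_t))^2-1\big)
\]
are at most $\beta$ in absolute value. Output any passing function, or zero if there is none.

With $m_t$ in place of $f(X_t)$, these sums are martingales, and $|m_t|\le2$. Apply the exponential inequalities from the proof of Theorem~\ref{thm:upper} with $\lambda=\pm\frac14\sqrt{\ell/n}$. With probability at least $1-7/n$, all the sums are at most $\beta/2$ in absolute value and, by Chebyshev's inequality, $\sum_t|\xi_t|\le2n$. On this event, replacing $m$ by a function $f^\star\in\F$ within $1/n$ of it changes each sum by at most an absolute constant. So $f^\star$ passes if the constant in $\beta$ is large enough.

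Now let $f$ and $g$ both pass. The expert that covers $(f,g)$ splits $[n]$ into at most $M^2$ selected sets. On each such $I$, after exchanging $f$ and $g$ if necessary, $g=sf+u+w$ for constants $|s|\le1$, $|u|\le2$ and a remainder with $|w_t|\le30\delta$. Therefore
\begin{align*}
\|f-g\|_I^2&=\|Y-g\|_I^2-\|Y-f\|_I^2-2\sum_{t\in I}(Y_t-f(X_t))\big((1-s)f(X_t)-u-w_t\big)\\
&\le10\beta+60\delta\sum_{t\in I}(3+|\xi_t|).
\end{align*}
Summing gives $\|f-g\|^2\le10M^2\beta+300\delta n$. Apply this to $f^\star$ and the output. The exceptional event adds at most $C/n$ to the risk.
\end{proof}

\begin{theorem}\label{thm:char}
Let $\F\subseteq[-1,1]^\X$ be convex and symmetric and contain the constant $1$. The following are equivalent:
\begin{enumerate}
\item $V_{n,n}(\F)=O(n^{-\alpha})$ for some $\alpha>0$.
\item $\tfat_\gamma(\F)=O(\gamma^{-p})$ as $\gamma\to0$, for some $p<\infty$.
\end{enumerate}
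\end{theorem}
\begin{proof}
Given the second condition, take $\delta=n^{-1/(p+16)}$ in Theorem~\ref{thm:tupper}. Given the first, assume $\alpha\le1$ and take $\gamma=n^{-\alpha/4}$. For large $n$, Theorem~\ref{thm:tlower} forces $\tfat_\gamma(\F)<n^8$. Monotonicity in $\gamma$ gives the second condition with $p=32/\alpha$.
\end{proof}

This condition differs from both of its classical counterparts. The bounded variation class satisfies it, although its sequential dimension is infinite. The additive bounded variation class fails it, although its fat shattering dimension grows polynomially.

\section{Conclusion}

We have found the minimax rate of shape constrained regression for every degree of adaptivity, from fixed designs to unrestricted feedback. Online learnability is not needed, and ERM must be replaced by a rule that tests the variability of the responses. For symmetric convex classes with an intercept, a ternary dimension decides whether a polynomial rate is possible.

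Several questions remain. First, we do not know whether the logarithm in Theorem~\ref{thm:main} can be removed. Second, Theorem~\ref{thm:char} does not identify the best exponent. Third, its necessity part uses approximating functions that depend on the path, so it does not settle the corresponding question for known designs and fixed targets. Finally, it would be useful to know the rates when the noise distribution is only partly known.

\appendix

\section{Computing the Learning Rule}\label{app:dp}

Fix the tolerance. There are $O(n^3)$ possible pieces, counting their values. For linked pieces $P<P'$, let $N(P,P')$ be the least number of pieces that fill the gap between them so that all tests involving only pieces from $P$ to $P'$ hold. It is infinite if a test fails on a window with inputs in $P\cup P'$. Otherwise it is zero if the gap contains no input. In the remaining case,
\[
N(P,P')=1+\min_{P''}\{N(P,P'')+N(P'',P')\},
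\]
where $P''$ ranges over the pieces inside the gap that contain its earliest observation. The recursion is exact because $P''$ is linked to both $P$ and $P'$, and no linked pair in this range other than $(P,P')$ straddles $P''$.

Start from two empty pieces at the ends, regarded as visited at time zero. Dynamic programming then finds a passing function with the fewest pieces in polynomially many arithmetic operations. Repeat for each tolerance $\gamma_k$.

\section{Proofs of Lower Bounds}\label{app:lower}

The first two proofs share a layout. Given $q\le n$, put
\[
D=\min\{B,\lfloor n/q\rfloor\},\qquad r=\lfloor n/(qD)\rfloor .
\]
Run $q$ experiments in parallel for $D$ stages. In each stage, each experiment takes $r$ observations at a single input. This uses $qDr\ge n/2$ observations. The others are taken in the last stage at the input $1$, or $(1,1)$ in two dimensions, where all candidate targets agree. Deviations of repeated responses from their average are independent of everything else and can be ignored. If $q\le k/2$, then $D\ge\min\{B,n/k\}$.

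We also use \emph{probabilistic bisection}. Let $\theta$ be uniform on an interval, and observe $W_b=\mu\sgn(x_b-\theta)+\zeta_b$ with independent standard normal $\zeta_b$. Choose $x_b$ as the posterior median of $\theta$ given $W_{1:b-1}$. The posterior has a positive density, so $\sgn(x_b-\theta)$ is a fair sign given $W_{1:b-1}$. Hence the $W_b$ are iid with law
\[
H_\mu=\tfrac12N(-\mu,1)+\tfrac12N(\mu,1).
\]

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $q=\lfloor k/2\rfloor\ge k/3$, $a^2=\rho_k/3$ and $\mu=a\sqrt r$. Draw the target from Lemma~\ref{lem:shape}(b), with $a_j$ uniform on $\{0,a\}$ and $\theta_j$ uniform on $U_j$, all independent. In experiment $j$ let $W_b=\epsilon_j\sqrt r(\bar Y_b-u_j)$, where $\bar Y_b$ is its average response in stage $b$. Run probabilistic bisection on $U_j$ as if $a_j=a$. This is a deterministic known design.

The law of $W_{1:D}$ is $N(0,1)^{\otimes D}$ given $a_j=0$, and $H_\mu^{\otimes D}$ given $a_j=a$. The other experiments are independent of $a_j$ and of these data. We have $1+\chi^2(H_\mu\,\|\,N(0,1))=\cosh(\mu^2)\le e^{\mu^4/2}$ and
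\[
D\mu^4\le\frac{n^2\rho_k^2}{9q^2D}=\frac{k^2\min\{B,n/k\}}{9q^2D}\le1 .
\]
The total variation distance between the two laws is thus at most $\frac12\sqrt{e^{1/2}-1}<\frac12$. Every guess of $a_j$ is wrong with probability at least $1/4$.

Let $I_j$ be the times of experiment $j$. Then $\|m-u_j\|_{I_j}=a_j\sqrt{Dr}$. Given any rule $\fhat$, guess $a_j=a$ exactly when $\|\fhat-u_j\|_{I_j}\ge a\sqrt{Dr}/2$. A wrong guess implies $\|\fhat-m\|_{I_j}^2\ge a^2Dr/4$. The average risk is therefore at least $qDra^2/(16n)\ge\rho_k/96$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
(a) Take $q=\lfloor k/2\rfloor$ and $K=qD$, so that $n\bar\rho_k/3\le K\le n\bar\rho_k$. Then $a=1/(2\sqrt r)\le\sqrt{\bar\rho_k}$. Let the target $f^\star$ be the function in Lemma~\ref{lem:shape}(b) with all $a_j=0$.

Experiment $j$ maintains an interval, initially $U_j$, and samples at its midpoint $x$. It then keeps the open half on which $\epsilon_j\sgn(x-\theta)$ equals the sign of $W=\sqrt r(\bar Y-u_j)$. This produces $K$ independent standard normals $W_1,\ldots,W_K$. Let $g\in\F$ have all $a_j=a$, with each $\theta_j$ in the final interval. Then
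\[
\|Y-f^\star\|^2-\|Y-g\|^2=\sum_{i=1}^K\big(|W_i|-\tfrac14\big).
\]
The least squares fit $\fhat$, taken over the closure if necessary, does at least as well as $g$. It is constant on repeated inputs. With $W_0$ the standardized noise at the input $1$, or zero if that input is unused,
\[
\sum_{i=1}^K\big(|W_i|-\tfrac14\big)\le2\langle\xi,\fhat-f^\star\rangle\le2\|\fhat-f^\star\|\Big(\sum_{i=0}^KW_i^2\Big)^{1/2}.
\]
The left side has expectation at least $K/2$. By the Cauchy--Schwarz inequality,
\[
\E\|\fhat-f^\star\|^2\ge\frac{K^2}{16(K+1)}\ge\frac{K}{32}\ge\frac{n\bar\rho_k}{96}.
\]

(b) Take $q=\lfloor k/4\rfloor\ge k/7$, $a=\sqrt{\bar\rho_k}/4$ and $\mu=a\sqrt r$. Since $r\le7/\bar\rho_k$, we have $\mu\le1$. Apply Lemma~\ref{lem:shape}(b) with $2q$ intervals and take half differences. This shows that each additive component of a target in $\F^{(2)}$ can be chosen to be $0$ or $\pm a\sgn(x-\theta_j)$, independently on each $U_j$, and $0$ at $1$.

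For each experiment $j$, independently choose one of two equally likely hypotheses. Under the first, the first component has an upward step in $U_{2j-1}$ at a uniform relative position $\theta$. Under the second, the second component has an upward step in $U_{2j-1}$ and a downward step in $U_{2j}$, at a common uniform relative position $\theta'$. The components vanish otherwise on these two intervals.

Let $W_b=\sqrt r\,\bar Y_b$ and draw independent fair signs $s_b$. The first coordinate runs probabilistic bisection for $\theta$ in $U_{2j-1}$, using the $W_b$. The second runs it for $\theta'$, using the $s_bW_b$. It is placed in $U_{2j-1}$ if $s_b=1$ and in $U_{2j}$ otherwise. Under both hypotheses the $W_b$ are iid with law $H_\mu$ and independent of the $s_b$. So the hypotheses remain equally likely given the data.

Given the data, draw $\theta$ and $\theta'$ independently from their posteriors. Let $a\sigma_b$ and $a\sigma_b'$ be the resulting means at stage $b$. Any estimate of this mean has average squared error at least
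\[
\tfrac14\E(a\sigma_b-a\sigma_b')^2=a^2\,\mathbb P(\sigma_b\ne\sigma_b').
\]
Condition on all the magnitudes $|W_1|,\ldots,|W_D|$. The sign vectors of $(W_b)$ and $(s_bW_b)$ are then independent, and hence so are $\sigma_bW_b$ and $\sigma_b'W_b$. In probabilistic bisection, each magnitude is independent of the step location and of the past. So each of these two products is negative with conditional probability $\eta_b=1/(1+e^{2\mu|W_b|})$. Thus $\mathbb P(\sigma_b\ne\sigma_b')=\E[2\eta_b(1-\eta_b)]\ge c$, because $\mu\le1$. Summing over the $qDr\ge n/2$ observations proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tlower}]
We first make the triangle nearly exact. Use $M=16n^2$ cells of side $1/(2n)$. For large $n$, no cell meets two boxes. Let $\mathcal T$ consist of the triples $\{R_0,R_1,R_2\}$ in which $R_i$ meets box $i$.

Suppose $d_T(\F^2)\le n$ for all $T\in\mathcal T$. Apply Lemma~\ref{lem:cover} along a $\gamma$-shattered ternary tree of depth $d=n^8$. At each node, an expert's cells meet at most two boxes, so the expert covers at most $2^d$ paths. Hence $(3/2)^d\le(dM+1)^{M^3n}$, which is false for large $n$. Some $T\in\mathcal T$ therefore has a shattered tree $\mathbf x$ of depth $n$.

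Choose $z_i$ in both $R_i$ and box $i$. The matrix with columns $z_1-z_0$ and $z_2-z_0$ is $\gamma(\mathrm{Id}+E)$, where the entries of $E$ are at most $1/5$ in absolute value. Its inverse has absolute row sums at most $2/\gamma$. Let $(\lambda_1,\lambda_2)$ be the affine map sending each $z_i$ to $e_i$, and put $\Delta=\gamma/4$. By \eqref{eq:affine}, $\Delta\lambda_i(f,g)\in\F$. So, for every path $\pi$, some pair in $\F^2$ is within $1/n$ of $\Delta e_{\pi_t}$ at $\mathbf x_t(\pi_{1:t-1})$ for all $t$.

We now couple two processes. Put $y_0=\Delta+\sqrt{6\log n}$, and define $p$ by $p/(1-p)=e^{-\Delta y_0+\Delta^2/2}$. Then $p\ge\frac13e^{-\sqrt{\log n}}$. Draw $Y_t$ independently from $(1-p)N(0,1)+pN(\Delta,1)$. Let $\eta(Y_t)$ be the posterior probability of the second component, which is at most $1/2$ when $Y_t\le y_0$. With independent uniform variables $\omega_t$ on $[0,1]$, set
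\[
A_t=\mathbf 1[\omega_t<\eta(Y_t)],\qquad A_t'=\mathbf 1[\omega_t>1-\eta(Y_t)] .
\]
Then $\E A_t=p$, and $Y_t-\Delta A_t$ is standard normal and independent of $A_t$. The same holds for $A_t'$. The event $\Omega$ that $A_tA_t'=0$ for all $t$ has probability at least $1-n\,\mathbb P(Y_1>y_0)\ge1-n^{-2}$.

Both processes use the responses $Y_t$ and inputs $X_t=\mathbf x_t(\pi_{1:t-1})$. If $(A_t,A_t')=e_i$, both take $\pi_t=i$. If $(A_t,A_t')=(1,1)$, the first takes $\pi_t=1$ and the second takes $\pi_t=2$. The first process has means $m_t=\Delta A_t$ and filtration $\A_t=\sigma(A_{1:n},A_{1:t}',Y_{1:t})$. The second has means $m_t'=\Delta A_t'$ and the symmetric filtration. Both follow $\F$.

On $\Omega$ the two processes give identical data. For any rule, the sum of its two risks is therefore at least
\[
\frac1{2n}\E\big[\mathbf 1_\Omega\|m-m'\|^2\big]
=\frac{\Delta^2}{2n}\E\Big[\mathbf 1_\Omega\sum_{t=1}^n(A_t+A_t')\Big]
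\ge\Delta^2(p-n^{-2}).
\]
For large $n$ this is at least $c\gamma^2e^{-\sqrt{\log n}}$.
\end{proof}

\end{document}
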